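# Learning to Optimize at the Exact Rate: A Complete Characterization of Linearly Convergent Algorithms around Non-Monotone Baselines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum methods converge linearly, but their distance to the solution need not decrease at every step. For such baselines, the existing theory of trainable augmentations permits only sparse modifications of the update rule and certifies a slower rate. We show that neither restriction is needed for any stationary gradient or proximal splitting method that converges linearly, uniformly in the dimension, on the standard strongly convex composite classes. Every such method responds to additive perturbations like a contraction at its exact worst-case rate, up to a constant, or up to a polynomial if its realization has a hidden mode at that rate. No Lyapunov function or other certificate is assumed. Exponentially decaying augmentations, applied at every iteration, therefore generate precisely the algorithms that converge at this rate. An example with Nesterov's method shows that the result can fail on smaller problem classes. For arbitrary classes and Lipschitz baselines, we recover an exact parametrization by letting the fixed-point residual limit the size of the augmentation.

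## 1 Introduction

When an optimization problem must be solved within a fixed number of iterations, a worst-case convergence rate determines the accuracy that can be promised. The best rates for strongly convex problems come from momentum methods [2,3,4], which can be analyzed as linear systems in feedback with gradient and proximal oracles [5,6].

Learning to optimize (L2O) tailors an algorithm to the instances met in one application [7]. Convergence of the trained algorithm can be enforced by a safeguard [8], or by restricting the learned deviations from a classical method [9,10]. The second approach raises the question of whether the restriction discards useful algorithms.

For linear convergence, the closest answer is due to Martin, Manchester and Furieri [1]. Suppose that a baseline converges as $p(t)\gamma^t$, with $p$ a polynomial. Their Theorem 1 allows one decaying augmentation every $N$ steps and certifies the rate $\sqrt[N]{p(N)}\,\gamma$. Their Theorem 2 parametrizes all regular algorithms of rate $\gamma$, provided that the baseline is Lipschitz and *monotone*: each step must reduce the distance to the fixed points by the factor $\gamma$. Momentum methods generally violate this condition. The later work [11] treats nonexpansive baselines and obtains local linear convergence up to a vanishing bias.

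Our goal is to remove monotonicity at no cost in the rate. Two weaker statements are known. Converse Lyapunov and input-to-state stability arguments [12] give robustness at any strictly slower rate, with constants that may diverge as that rate approaches $\gamma$. For particular methods with an explicit Lyapunov function, oracle errors can be tracked at the rate which that function certifies [13]. Neither statement reaches the exact rate of a general method.

Our proof draws on absolute stability theory. We use Zames–Falb multipliers [14,15] in their exponentially weighted form [16,17], convex interpolation [18], and factorizations that yield inequalities on every finite horizon [14,19]. Kharitenko and Scherer [20] showed that multipliers become necessary for stability when nonlinearities of every dimension are allowed; Lemma 2 adapts this idea to rates. The additional steps are to pass to the critical rate, where all strict inequalities are lost, and to extract a perturbation bound from the degenerate limit. The conclusion resembles Barabanov's theorem that irreducible linear inclusions have no polynomial overshoot [21].

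*Contributions:* First, for every stationary first-order method on the standard composite classes, we strengthen [1, Theorem 1] to augmentations at every step with no loss of rate. Second, for these methods we remove monotonicity from [1, Theorem 2] and obtain an equivalence that is uniform in the objective and the initial condition. Third, we show that these conclusions can fail on subclasses, and we give a modified parametrization for every class and every Lipschitz baseline. When the baseline has a constant prefactor, it preserves the degree of the polynomial as well as the rate.

*Notation:* Norms are Euclidean, and $(a)_+=\max\{a,0\}$. The set $\mathcal P_k$ contains the polynomials of degree at most $k$ that are nondecreasing and at least $1$ on $[0,\infty)$. We write $\mathbf x\in\ell_{exp}(k,\gamma)$ if $|x_t|\le q(t)\gamma^t$ for some $q\in\mathcal P_k$. Real matrices act blockwise on tuples of vectors in $\mathbb R^d$. For a complex matrix, $\operatorname{He}X=(X+X^*)/2$. We set $1/\infty=0$.

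## 2 Problem formulation

We study problems of the form
$$\min_{x\in\mathbb R^d}\ F(x)=f_1(x)+\dots+f_s(x),\tag{1}$$
and identify $F$ with the tuple $(f_1,\dots,f_s)$. The composite problems of [1] have $s\le2$. A baseline is an iteration $\xi_{t+1}=\pi(F,\xi_t)$ whose nonempty set of fixed points $\mathtt{Fix}_\pi$ encodes the minimizers. Suppressing $F$, we write
$$\delta(\xi)=\operatorname{dist}(\xi,\mathtt{Fix}_\pi),\qquad r(\xi)=|\pi(F,\xi)-\xi|.$$

**Definition 1** ([1]). An algorithm $\xi_{t+1}=\nu_t(F,\xi_{t:0})$ belongs to $\mathtt{pExp}_{\mathcal F}(k,\gamma)$, where $\gamma\in(0,1)$, if there is $p\in\mathcal P_k$ such that
$$\delta(\xi_t)\le p(t)\gamma^t\delta(\xi_0)\quad\text{for all }F\in\mathcal F,\ \xi_0,\ t.\tag{2}$$
The union of these sets over $k$ is $\widehat{\mathtt{pExp}}_{\mathcal F}(\gamma)$.

As in [1], trainable terms enter additively:
$$\xi_{t+1}=\pi(F,\xi_t)+v_t(F,\xi_{t:0}).\tag{3}$$
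We ask the following question.

*If all we know about the convergence of a baseline is its worst-case rate, which augmentations generate exactly the algorithms with that rate?*

Fix constants $0\le\mu_i<\beta_i\le\infty$ with $\sum_i\mu_i>0$. Let $\mathcal F_{\rm all}$ be the class of all problems (1), in all dimensions $d$, in which $f_i$ is closed, proper, $\mu_i$-strongly convex and $\beta_i$-smooth. The value $\beta_i=\infty$ imposes no smoothness. Our main baselines have the state-space form of [5,6].

**Definition 2.** A *stationary first-order method* is a map on $(\mathbb R^d)^n$ given by
$$\pi(F,\xi)=A_0\xi+B_0w,\qquad z=C_0\xi+D_0w,\qquad w^i\in\partial f_i(z^i),\quad i=1,\dots,s,\tag{4}$$
where the real matrices $A_0,B_0,C_0,D_0$ do not depend on $F$ or $d$, and:

1. $D_0$ is lower triangular with $(D_0)_{ii}\le0$, and this inequality is strict if $\beta_i=\infty$.
2. For each $F\in\mathcal F_{\rm all}$ there is exactly one fixed point, and at that point $z^1=\dots=z^s$ and $\sum_iw^i=0$.

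A *hidden mode* is an eigenvalue of $A_0$ that is uncontrollable for $(A_0,B_0)$ or unobservable for $(C_0,A_0)$.

By the first condition, $w^1,\dots,w^s$ are computed in turn, each by one gradient or proximal evaluation. Hence $\pi(F,\cdot)$ is well defined and Lipschitz, with a constant independent of $F$ and $d$. If $\pi$ converges linearly on $\mathcal F_{\rm all}$, its *exact rate* is
$$\gamma^\star=\inf\{\lambda\in(0,1):\pi\in\widehat{\mathtt{pExp}}_{\mathcal F_{\rm all}}(\lambda)\}.$$
We do not assume that this infimum is attained.

## 3 A complete characterization without monotonicity

We first bound the effect of an arbitrary augmentation, then derive the characterization, and finally specialize both results to momentum methods.

**Theorem 1.** *Let $\pi$ be a stationary first-order method that converges linearly on $\mathcal F_{\rm all}$, and let $\gamma\in(0,1)$ satisfy $\gamma\ge\gamma^\star$. Set $J=0$ if no hidden mode has modulus $\gamma$, and $J=2n$ otherwise. There is a constant $K$ such that, for all $F\in\mathcal F_{\rm all}$, all $\xi_0$ and all sequences $\mathbf v$, the iterates (3) satisfy*
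$$\delta(\xi_t)\le K(t+1)^J\Big(\gamma^t\delta(\xi_0)+\sum_{j=0}^{t-1}\gamma^{t-1-j}|v_j|\Big).\tag{5}$$
*In particular, $\mathbf v\in\ell_{exp}(k,\gamma)$ implies $\delta(\boldsymbol\xi)\in\ell_{exp}(k+J+1,\gamma)$.*

The proof is in Appendix A. For a minimal realization $J=0$, and (5) is, up to the factor $K$, the estimate that [1] derives for monotone baselines. The trade-off between the frequency of augmentation and the rate therefore disappears for these methods. Taking $\mathbf v=0$ also shows that a minimal realization with $\gamma^\star>0$ attains its exact rate with a constant prefactor.

The degree $k+1$ cannot be lowered. It is reached by gradient descent with step $1/\beta$ on $\mu x^2/2$, with $\gamma=1-\mu/\beta$ and $v_t=(t+1)^k\gamma^t$.

The guarantee (2) scales with $\delta(\xi_0)$, so the augmentation must do so too. This distance is unknown, but the residual can replace it.

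**Lemma 1.** *Let $\mathcal F$ be any class, and let $\pi\in\widehat{\mathtt{pExp}}_{\mathcal F}(\gamma)$ be $L$-Lipschitz in $\xi$ for every $F\in\mathcal F$. There is $H$, independent of $F$, such that $r(\xi)\le(1+L)\delta(\xi)$ and $\delta(\xi)\le Hr(\xi)$ for all $\xi$.*

We can now state the characterization.

**Theorem 2.** *Let $\pi$, $\gamma$ and $J$ be as in Theorem 1, and let $\mathcal F\subseteq\mathcal F_{\rm all}$. An algorithm belongs to $\widehat{\mathtt{pExp}}_{\mathcal F}(\gamma)$ if and only if there are $k$ and $q\in\mathcal P_k$ such that, for all $F\in\mathcal F$ and $\xi_0$, its iterates satisfy (3) with*
$$|v_t|\le q(t)\gamma^t\,r(\xi_0)\quad\text{for all }t.\tag{6}$$
*More precisely, every algorithm in $\mathtt{pExp}_{\mathcal F}(k,\gamma)$ satisfies (6) with some $q\in\mathcal P_k$. Conversely, (6) implies membership in $\mathtt{pExp}_{\mathcal F}(k+J+1,\gamma)$, and in $\mathtt{pExp}_{\mathcal F}(k,\gamma)$ if $\gamma>\gamma^\star$.*

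Lemma 1 and Theorem 2 are proved in Appendix B. The represented algorithms may be nonlinear and time-varying, and may use their whole history. The representation itself follows the construction in [1]. The new implication is that no augmentation satisfying (6) leaves the class, even when $\gamma=\gamma^\star$.

### 3.1 Results for smooth optimization

Let $s=1$ and $0<\mu<\beta<\infty$. For $\xi=(x,x')$, consider
$$\pi(F,\xi)=\big(x+\alpha(x-x')-\eta\nabla F(x+\alpha'(x-x')),\ x\big),\tag{7}$$
with $\eta>0$ and $\alpha\ge0$. The choice $\alpha'=0$ is the heavy-ball method, and $\alpha'=\alpha$ is Nesterov's accelerated gradient (NAG) method.

**Corollary 1.** *For every tuning of the heavy-ball or NAG method that converges linearly on $\mathcal F_{\rm all}$, we have $\gamma^\star>0$, and Theorems 1 and 2 hold with $\gamma=\gamma^\star$ and $J=0$.*

*Proof.* The method satisfies Definition 2 with
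$$A_0=\begin{bmatrix}1+\alpha&-\alpha\\1&0\end{bmatrix},\quad B_0=\begin{bmatrix}-\eta\\0\end{bmatrix},\quad C_0=\begin{bmatrix}1+\alpha'&-\alpha'\end{bmatrix},\quad D_0=0.$$
Its iteration matrices on $\mu x^2/2$ and $\beta x^2/2$ have different traces. They are therefore not both nilpotent, so $\gamma^\star>0$. The pair $(A_0,B_0)$ is controllable. The eigenvectors $(1,1)$ and $(\alpha,1)$ of $A_0$ are mapped by $C_0$ to $1$ and to either $\alpha$ or $\alpha^2$. The only possible hidden mode is thus $0$. ∎

For the standard tuning of NAG, [1, Corollary 2] allows sparse augmentations and certifies a rate strictly larger than $(1-\sqrt{\mu/\beta})^{1/2}$. Corollary 1 allows an augmentation at every step and certifies the rate $\gamma^\star\le(1-\sqrt{\mu/\beta})^{1/2}$.

### 3.2 Results for nonsmooth optimization

Let $F=f+g$, where $f$ is $\mu$-strongly convex and $\beta$-smooth and $g$ is closed, proper and convex. With $\eta,\alpha,\alpha'$ as above, consider the inertial proximal gradient method
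$$\pi(F,\xi)=\Big(\operatorname{prox}_{\eta g}\big(x+\alpha(x-x')-\eta\nabla f(x+\alpha'(x-x'))\big),\ x\Big).\tag{8}$$

**Corollary 2.** *If (8) converges linearly on $\mathcal F_{\rm all}$, then Theorems 1 and 2 hold with $\gamma=\gamma^\star>0$ and $J=0$.*

*Moreover, let $\mathcal F$ be the subclass in which $g$ is the indicator of a nonempty closed convex set $\mathcal X$, and let $\Pi$ be the projection onto $\mathcal X\times\mathbb R^d$. The iterations*
$$\xi_{t+1}=\Pi\big(\pi(F,\xi_t)+v_t\big),$$
*with $\mathbf v$ as in (6), are exactly the algorithms in $\widehat{\mathtt{pExp}}_{\mathcal F}(\gamma^\star)$ that satisfy $x_t\in\mathcal X$ for all $t\ge1$.*

*Proof.* Take $z^1=x+\alpha'(x-x')$ and $z^2=x+\alpha(x-x')-\eta w^1-\eta w^2$, so that $\pi(F,\xi)=(z^2,x)$. This satisfies Definition 2. The realization is that of Corollary 1 with one more input and output, so it has no new hidden modes. The case $g=0$ gives $\gamma^\star>0$.

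Since $\Pi$ is nonexpansive and fixes $\pi(F,\xi_t)$, the effective augmentation has norm at most $|v_t|$, and Theorem 2 applies. Conversely, Theorem 2 represents any feasible target, and $\Pi$ leaves its iterates unchanged. ∎

This extends [1, Corollary 4] from projected gradient descent on polyhedra to accelerated methods on arbitrary closed convex sets.

## 4 Learning to optimize over arbitrary problem classes

On a restricted class, a baseline may converge faster than on $\mathcal F_{\rm all}$. Additive augmentations need not preserve this stronger guarantee.

**Proposition 1.** *Let $0<\mu<\beta<\infty$, and let $\pi$ be NAG with $\eta=1/\beta$ and $\alpha=(\sqrt\beta-\sqrt\mu)/(\sqrt\beta+\sqrt\mu)$. There are a piecewise quadratic $F_0\in\mathcal F_{\rm all}$ on $\mathbb R$ and $\gamma\in(0,1)$ with the following properties:*

1. *$\pi\in\mathtt{pExp}_{\{F_0\}}(0,\gamma)$.*
2. *For some $\xi_0$ and some $\mathbf v\in\ell_{exp}(0,\gamma)$, the iterates (3) satisfy $\delta(\boldsymbol\xi)\notin\ell_{exp}(k,\gamma)$ for every $k$.*

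The proof is in Appendix C. Thus Theorem 1 does not follow from Lipschitz continuity, and monotonicity cannot simply be deleted from [1, Theorem 2]. To treat general classes, we make the size of the augmentation depend on the current residual. Since $\mathtt{Fix}_\pi$ may now contain many points, we use a uniform version of the regularity condition of [1].

**Definition 3.** An algorithm belongs to $\mathtt{rExp}_{\mathcal F}(k,\rho)$ if there is $\hat p\in\mathcal P_k$ such that, for all $F\in\mathcal F$, $\xi_0$ and $t$,
$$\delta(\xi_t)+|\xi_{t+1}-\xi_t|\le\hat p(t)\rho^t\delta(\xi_0).$$

If the fixed point is always unique, then $\mathtt{rExp}_{\mathcal F}(k,\rho)=\mathtt{pExp}_{\mathcal F}(k,\rho)$.

**Theorem 3.** *Let $\mathcal F$ be any class, let $\pi\in\mathtt{pExp}_{\mathcal F}(m,\gamma)$ be $L$-Lipschitz in $\xi$ for every $F\in\mathcal F$, and let $\rho\in[\gamma,1)$. Consider (3) with*
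$$v_t=\big(q(t)\rho^tr(\xi_0)-r(\xi_t)\big)_+\,N_t(F,\xi_{t:0}),\tag{9}$$
*where $q\in\mathcal P_k$ and the maps $N_t$ are arbitrary, subject to $|N_t|\le1$.*

1. *Every algorithm in $\mathtt{rExp}_{\mathcal F}(k,\rho)$ has the same iterates as an algorithm of this form.*
2. *Every algorithm of this form belongs to $\mathtt{rExp}_{\mathcal F}(k+m,\rho)$, and to $\mathtt{rExp}_{\mathcal F}(k,\rho)$ if $\rho>\gamma$.*

*Hence, if $m=0$ or $\rho>\gamma$, then (9) generates exactly $\mathtt{rExp}_{\mathcal F}(k,\rho)$.*

The proof is in Appendix D. Comparing a residual with a decaying threshold is a known safeguarding idea [8,22]. Here the gap between the two sets the size of the learned step, which makes the parametrization complete. The rule requires no additional evaluation of $\pi$ and is continuous whenever $N_t$ is, so $N_t$ can be any network with bounded output.

For the methods of Corollaries 1 and 2, Theorem 1 supplies $m=0$ at $\gamma=\gamma^\star$. Then (9) generates exactly $\mathtt{pExp}_{\mathcal F_{\rm all}}(k,\gamma^\star)$ for each $k$.

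## 5 Conclusion

A stationary first-order method with a dimension-independent linear rate can be augmented at every step without losing that rate, and such augmentations reach every algorithm with the same rate. For other classes and Lipschitz baselines, a residual-dependent bound restores an exact parametrization. Two questions remain open. The constant in Theorem 1 comes from a compactness argument and is not explicit. The theorem also does not cover methods that query the same $f_i$ several times per iteration, although Theorem 3 does.

## Appendix A. Proof of Theorem 1

### A.1 Normal form

Let $\boldsymbol\mu=\operatorname{diag}(\mu_i)$ and $\boldsymbol\beta^{-1}=\operatorname{diag}(1/\beta_i)$, and put
$$u=w-\boldsymbol\mu z,\qquad y=z-\boldsymbol\beta^{-1}w=(I-\boldsymbol\mu\boldsymbol\beta^{-1})z-\boldsymbol\beta^{-1}u.$$
As in [18], define $h_i$ through its convex conjugate:
$$h_i^*=\Big(1-\frac{\mu_i}{\beta_i}\Big)\Big[\Big(f_i-\frac{\mu_i}2|\cdot|^2\Big)^*-\frac{|\cdot|^2}{2(\beta_i-\mu_i)}\Big].$$
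Smoothness and strong convexity are dual under conjugation. Hence $f_i\mapsto h_i$ is a bijection from the admissible $f_i$ onto all closed proper convex functions. Moreover, $w^i\in\partial f_i(z^i)$ if and only if $u^i\in\partial h_i(y^i)$.

Substituting $z=(I-D_0\boldsymbol\mu)^{-1}(C_0\xi+D_0u)$ turns (3)–(4) into
$$\xi_{t+1}=A\xi_t+Bu_t+v_t,\qquad y_t=-C\xi_t-Du_t,\qquad u_t^i\in\partial h_i(y_t^i).\tag{10}$$
The matrix $D$ is lower triangular, with
$$D_{ii}=\frac1{\beta_i}+\Big(1-\frac{\mu_i}{\beta_i}\Big)\frac{|(D_0)_{ii}|}{1+\mu_i|(D_0)_{ii}|}>0.$$
Also $A=A_0+B_0XC_0$, $B=B_0Y$ and $C=ZC_0$ for some matrix $X$ and invertible matrices $Y,Z$. By the Hautus test, the hidden modes are unchanged.

Taking all $h_i=0$ gives the baseline $\xi_{t+1}=A\xi_t$. The spectral radius of $A$ is therefore at most $\gamma^\star$, and
$$G(\omega)=D+C(\omega I-A)^{-1}B$$
is analytic for $|\omega|>\gamma^\star$.

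Next take $d=1$ and $h_i$ linear with an arbitrary slope $u^i$. At the fixed point, $y=-G(1)u$. By Definition 2, every $z^i$ then equals $-\sum_ju^j/\sum_j\mu_j$. Hence
$$G_{ij}(1)=\frac{1-\mu_i/\beta_i}{\mu_1+\dots+\mu_s}\ne0\qquad(i\ne j).\tag{11}$$

### A.2 Convergence forces the existence of multipliers

Let $\mathcal M_\lambda$ be the convex cone of series $\theta_0-\sum_{k\ne0}\theta_k\omega^k$, with $k\in\mathbb Z$, such that
$$\theta_k\ge0,\qquad\sum_{k\ne0}\theta_k\lambda^k\le\theta_0,\qquad\sum_{k\ne0}\theta_k\lambda^{-k}\le\theta_0.$$

**Lemma 2.** *For each $\lambda\in(\gamma^\star,1)$ there is $M=\operatorname{diag}(M_1,\dots,M_s)$, with nonzero $M_i\in\mathcal M_\lambda$, such that $\operatorname{He}[M(\omega)G(\lambda\omega)]\succ0$ whenever $|\omega|=1$.*

*Proof.* Positive definiteness forces each $M_i\neq0$, so it suffices to obtain the inequality. Suppose that no $M$ satisfies it. On the compact set $\{(\omega,e)\in\mathbb C\times\mathbb C^s:|\omega|=|e|=1\}$, the continuous functions $\operatorname{Re}\,e^*M(\omega)G(\lambda\omega)e$ then form a convex cone that misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure, with expectation $\mathbb E$, such that
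$$\mathbb E\operatorname{Re}\,e^*M(\omega)G(\lambda\omega)e\le0\quad\text{for every diagonal }M\text{ with entries in }\mathcal M_\lambda.\tag{12}$$

Regard the complex $L^2$ space of this measure as a real Hilbert space. Define tuples of its elements by
$$u_t=(\lambda\omega)^te,\qquad\xi_t=(\lambda\omega I-A)^{-1}Bu_t,\qquad y_t=-G(\lambda\omega)u_t.$$
They satisfy the linear equations in (10) with $\mathbf v=0$. Furthermore, $|u_0|=1$ and $|\xi_t|=\lambda^t|\xi_0|$.

Fix an index $i$ and a horizon $T\ge1$. We have $\langle u_t^i,y_l^i\rangle=\lambda^{t+l}c_{l-t}$, where
$$c_k=-\mathbb E\operatorname{Re}\big[\omega^k\,\overline{e_i}\,(G(\lambda\omega)e)_i\big].$$
Applying (12) with only $M_i$ nonzero gives $\sum_{k\ne0}\theta_kc_k\le\theta_0c_0$ on $\mathcal M_\lambda$. Thus the linear program
$$\max\Big\{\sum_{0<|k|\le T}\theta_kc_k:\ \theta_k\ge0,\ \sum_{0<|k|\le T}\theta_k\lambda^{k}\le1,\ \sum_{0<|k|\le T}\theta_k\lambda^{-k}\le1\Big\}$$
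has value at most $c_0$. By duality there are $\tau,\tau'\ge0$ with $\tau+\tau'\le c_0$ and
$$c_k\le\tau\lambda^k+\tau'\lambda^{-k}\qquad(0<|k|\le T).$$
Increase $\tau$ so that $\tau+\tau'=c_0$, and define
$$h_i(y)=\max\Big\{0,\ \max_{0\le t\le T}\big(\langle u_t^i,y\rangle-\tau'\lambda^{2t}\big)\Big\}.$$
At $y=y_l^i$ with $l\le T$, every piece is at most $\tau\lambda^{2l}$, and the piece $t=l$ attains this value. Hence $u_l^i\in\partial h_i(y_l^i)$. Also $h_i\ge0=h_i(0)$.

Restrict these functions to the finite-dimensional real span of the components of $\xi_t,u_t,y_t$ for $t\le T$. We obtain a problem in $\mathcal F_{\rm all}$ whose fixed point is $0$ and for which $\xi_0,\dots,\xi_T$ is a baseline trajectory. We have $\xi_0\ne0$, since otherwise uniqueness of the oracle outputs would give $u_0=0$.

Choose $\lambda'<\lambda$ and a polynomial $p$ for which $\pi$ satisfies (2) on $\mathcal F_{\rm all}$ with rate $\lambda'$. Then $\lambda^T\le p(T)(\lambda')^T$ for every $T$, which is impossible. ∎

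### A.3 Passing to the critical rate

Call power series $a(x)=\sum_{k\ge1}a_kx^k$ and $b(x)=\sum_{k\ge1}b_kx^k$ a *$\lambda$-pair* if their coefficients are nonnegative and
$$a(1/\lambda)\le1,\quad b(1/\lambda)\le1,\quad\sum_{j\ge1}a_{k+j}b_j\le a_k,\quad\sum_{j\ge1}b_{k+j}a_j\le b_k\quad(k\ge1).\tag{13}$$
Then $a(1),b(1)\le\lambda<1$. Thus $1-a$, $1-b$ and their reciprocals have absolutely summable coefficients.

**Lemma 3.** *There are $\gamma$-pairs $(a^i,b^i)$ and a diagonal matrix $\Lambda\succ0$ with the following property. With $\Psi_1=\operatorname{diag}(1-a^i)$ and $\Psi_2=\Lambda\operatorname{diag}(1-b^i)$, the function*
$$P(x)=\Psi_2(x)\,G(\gamma/x)\,\Psi_1(x)^{-1}$$
*is analytic and satisfies $\operatorname{He}P(x)\succeq0$ for $|x|<1$.*

*Proof.* We use the Wiener–Hopf factorization for random walks [23, Section XVIII.3] in the following form. If $\theta_k\ge0$ and $\sum_{k\ne0}\theta_k<\theta_0$, then on $|\omega|=1$,
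$$\theta_0-\sum_{k\ne0}\theta_k\omega^k=\ell\,(1-a(\omega))(1-b(1/\omega)).\tag{14}$$
Here $\ell>0$, and $a,b$ are power series with nonnegative coefficients, zero constant terms, and $a(1),b(1)<1$.

Fix $\lambda\in(\gamma,1)$ and take $M$ from Lemma 2. Since $\lambda^k+\lambda^{-k}\ge\lambda+\lambda^{-1}>2$ for $k\ne0$, the factorization applies to each $M_i$. We check that its factors form a $\lambda$-pair. Comparing the coefficients of $\omega^{\pm k}$ in (14) gives the last two conditions in (13). Next,
$$1-a(\omega)=\ell^{-1}M_i(\omega)\,(1-b(1/\omega))^{-1}$$
is an identity of Laurent series, and both series on the right converge absolutely at $\omega=1/\lambda$. Therefore
$$1-a(1/\lambda)=\frac{M_i(1/\lambda)}{\ell\,(1-b(\lambda))}\ge0.$$
The bound on $b(1/\lambda)$ follows by symmetry.

Collect the constants $\ell$ in a diagonal matrix $\Lambda_\lambda$, scaling $M$ so that $\operatorname{tr}\Lambda_\lambda=1$. Define $\Psi_{1,\lambda}$, $\Psi_{2,\lambda}$ and $P_\lambda$ as in the statement, with $\lambda$ in place of $\gamma$. On $|x|=1$ we have $M(1/x)=\Psi_{1,\lambda}(x)^*\Psi_{2,\lambda}(x)$, so
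$$\Psi_{1,\lambda}(x)^*\,\operatorname{He}P_\lambda(x)\,\Psi_{1,\lambda}(x)=\operatorname{He}[M(1/x)G(\lambda/x)]\succ0.$$
The function $P_\lambda$ is analytic in the unit disc and continuous on its closure. By the minimum principle, $\operatorname{He}P_\lambda\succeq0$ in the disc.

The entries of $\Lambda_\lambda$ and all coefficients of the pairs lie in $[0,1]$. Choose a sequence $\lambda\downarrow\gamma$ along which they all converge. By Fatou's lemma, the limits are $\gamma$-pairs. For each $|x|<1$, dominated convergence gives $P_\lambda(x)\to P(x)$. Hence $\operatorname{He}P\succeq0$, with $\Lambda\succeq0$ and $\operatorname{tr}\Lambda=1$.

Suppose that $\Lambda_{jj}=0$, and choose $i$ with $\Lambda_{ii}>0$. Row $j$ of $P$ vanishes. A positive semidefinite matrix with a zero diagonal entry vanishes on the corresponding column, so $P_{ij}=2(\operatorname{He}P)_{ij}=0$. At $x=\gamma$ this gives $G_{ij}(1)=0$, contradicting (11). Thus $\Lambda\succ0$. ∎

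### A.4 An inequality valid on every horizon

From now on, a bar denotes rescaling, as in $\bar u_t=\gamma^{-t}u_t$. A power series $\Psi=\sum_k\Psi^{(k)}x^k$ acts on sequences by $(\Psi*u)_t=\sum_{k=0}^t\Psi^{(k)}u_{t-k}$.

**Lemma 4.** *Let $(a,b)$ be a $\gamma$-pair, let $h$ be convex with $h\ge0=h(0)$, and let $u_t\in\partial h(y_t)$ for all $t$. Then, for every $T$,*
$$\sum_{t=0}^T\big\langle((1-a)*\bar u)_t,\ ((1-b)*\bar y)_t\big\rangle\ge0.$$

*Proof.* Let $T_a,T_b$ be the lower triangular Toeplitz matrices of $1-a$ and $1-b$, indexed by $0,\dots,T$, and let $\Gamma=\operatorname{diag}(\gamma^{-t})$. The sum equals $\sum_{j,l}Q_{jl}\langle u_j,y_l\rangle$, where $Q=\Gamma T_a^\top T_b\Gamma$.

For $l=j+k$ with $k\ge1$, (13) gives
$$(T_a^\top T_b)_{jl}=-a_k+\sum_{i=1}^{T-l}a_{k+i}b_i\le0.$$
The numbers $\sigma_t=1-\sum_{k=1}^tb_k\gamma^k$ are nonnegative and nonincreasing. Since $a(1/\gamma)\le1$,
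$$\sum_lQ_{jl}=\gamma^{-2j}\Big(\sigma_j-\sum_{k=1}^{T-j}a_k\gamma^{-k}\sigma_{j+k}\Big)\ge0.$$
Exchanging $a$ and $b$ transposes $Q$. Hence all off-diagonal entries of $Q$ are nonpositive, and all its row and column sums are nonnegative.

By the Fenchel–Young inequality, $\langle u_j,y_l\rangle\le h^*(u_j)+h(y_l)$, with equality when $j=l$. Both $h$ and $h^*$ are nonnegative. Therefore
$$\sum_{j,l}Q_{jl}\langle u_j,y_l\rangle\ge\sum_{j,l}Q_{jl}\big(h^*(u_j)+h(y_l)\big)\ge0.\qquad∎$$

### A.5 The perturbation estimate

Consider any trajectory of (10). Subtract the fixed-point values $\xi^\star,u^\star,y^\star$ from the variables, and replace $h_i$ by
$$h_i(\cdot+y^{\star i})-h_i(y^{\star i})-\langle u^{\star i},\cdot\rangle.$$
Then (10) still holds, $\delta(\xi_t)=|\xi_t|$, and $h_i\ge0=h_i(0)$. Below, $c\ge1$ denotes constants independent of $F$, $d$, $\xi_0$, $\mathbf v$ and $t$.

*Step 1: moving the perturbation to the input and output.* Let $K_1$ be a real matrix, to be chosen in Step 4, and define
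$$\zeta_{t+1}=(A+BK_1)\zeta_t+v_t,\qquad\zeta_0=\xi_0.$$
Then $\xi-\zeta$ is the response of $(A,B)$ to the input $u-K_1\zeta$ from the zero state. Put
$$\tilde u=\Psi_1*\bar u,\quad\tilde y=\Psi_2*\bar y,\quad e=\Psi_1*(K_1\bar\zeta),\quad e'=\Psi_2*((C+DK_1)\bar\zeta).$$
The output equation in (10) becomes
$$\tilde y+e'=-P*g,\qquad g=\tilde u-e.\tag{15}$$
Let $\epsilon_t=|e_t|+|e'_t|$. Since the filters have summable coefficients,
$$\sum_{j\le t}\epsilon_j\le c\sum_{j\le t}|\bar\zeta_j|.\tag{16}$$

*Step 2: a nonnegative energy.* Write $P=\sum_kP_kx^k$. The coefficients are real, and $P_0=\Lambda D$. Define
$$E_t=\sum_{j\le t}\langle g_j,(P*g)_j\rangle,\qquad S_t^i=\sum_{j\le t}\langle\tilde u_j^i,\tilde y_j^i\rangle,\qquad W_t=E_t+\sum_iS_t^i,$$
all equal to zero at $t=-1$. Lemma 4 gives $S_t^i\ge0$.

We also have $E_t\ge0$ for *every* sequence $g$. Indeed, truncate $g$ after time $t$ and apply Parseval's identity on $|x|=\varrho<1$. Lemma 3 gives $\sum_{j\le t}\varrho^{2j}\langle g_j,(P*g)_j\rangle\ge0$, and we let $\varrho\uparrow1$.

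With $\varphi_t=\sum_{k=1}^tP_kg_{t-k}$, we have
$$E_t=E_{t-1}+\langle g_t,\varphi_t\rangle+\langle g_t,P_0g_t\rangle.$$
This expression remains nonnegative when $g_t$ is replaced by $-\varphi_t/(2\|P_0\|)$. Hence
$$|\varphi_t|^2\le4\|P_0\|E_{t-1}\le4\|P_0\|W_{t-1}.\tag{17}$$

*Step 3: the energy bounds the oracle signals.* Let $R_t=\sqrt{W_{t-1}}+\epsilon_t$. By (15) and (17),
$$|\tilde y_t+P_0\tilde u_t|=|P_0e_t-e'_t-\varphi_t|\le cR_t.$$
For each $i$ we also have $\langle\tilde u_t^i,\tilde y_t^i\rangle=S_t^i-S_{t-1}^i\ge-R_t^2$. Since $P_0$ is lower triangular, these two bounds give
$$(P_0)_{ii}|\tilde u_t^i|^2\le R_t^2+c\,|\tilde u_t^i|\Big(R_t+\sum_{j<i}|\tilde u_t^j|\Big).$$
As $(P_0)_{ii}>0$, induction on $i$ yields $|\tilde u_t|\le cR_t$, and then $|\tilde y_t|\le cR_t$.

Using (15) once more,
$$W_t-W_{t-1}=\langle\tilde u_t,\tilde y_t\rangle-\langle\tilde u_t-e_t,\tilde y_t+e'_t\rangle\le\epsilon_t\big(|\tilde u_t|+|\tilde y_t|+\epsilon_t\big)\le c\,\epsilon_tR_t.$$
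Thus $\sqrt{W_t}\le\sqrt{W_{t-1}}+c\epsilon_t$, and so $R_t\le c\sum_{j\le t}\epsilon_j$. The inverses of $\Psi_1$ and $\Psi_2$ have summable coefficients. Together with (16), this gives
$$|\bar u_t|+|\bar y_t|\le c\sum_{j\le t}|\bar\zeta_j|.\tag{18}$$

*Step 4: recovering the state.* For any real matrix $K_2$, (10) implies
$$\xi_{t+1}=(A+K_2C)\xi_t+(B+K_2D)u_t+K_2y_t+v_t.\tag{19}$$
Define the nondecreasing quantities
$$\Theta_t=|\xi_0|+\sum_{j<t}\frac{|v_j|}{\gamma^{j+1}},\quad\Sigma_1(t)=\sum_{j\le t}\frac{\|(A+BK_1)^j\|}{\gamma^j},\quad\Sigma_2(t)=\sum_{j\le t}\frac{\|(A+K_2C)^j\|}{\gamma^j}.$$
Variation of constants gives $\sum_{j\le t}|\bar\zeta_j|\le\Sigma_1(t)\Theta_t$. Applying it to (19) and using (18), we obtain
$$|\bar\xi_t|\le c\,\Sigma_1(t)\Sigma_2(t)\Theta_t.$$

All eigenvalues of $A$ have modulus at most $\gamma$. If no hidden mode has modulus $\gamma$, pole placement provides $K_1,K_2$ for which $A+BK_1$ and $A+K_2C$ have spectral radius below $\gamma$. Then $\Sigma_1$ and $\Sigma_2$ are bounded. Otherwise take $K_1=0$ and $K_2=0$. The Jordan form of $A$ then gives $\Sigma_1(t),\Sigma_2(t)\le c(t+1)^n$. Multiplying by $\gamma^t$ proves (5) in both cases.

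Finally, if $|v_j|\le q(j)\gamma^j$ with $q\in\mathcal P_k$, the sum in (5) is at most $t\,q(t)\gamma^{t-1}$. This proves the last assertion. ∎

## Appendix B. Proofs of Lemma 1 and Theorem 2

*Lemma 1.* For every fixed point $\xi^\star$ we have $r(\xi)\le(1+L)|\xi-\xi^\star|$, which gives the first inequality. For the second, let $p$ certify (2) and choose $N$ with $p(N)\gamma^N\le1/2$. Since $|\pi^{j+1}(\xi)-\pi^j(\xi)|\le L^jr(\xi)$,
$$\delta(\xi)\le\delta(\pi^N(\xi))+|\pi^N(\xi)-\xi|\le\tfrac12\delta(\xi)+r(\xi)\sum_{j<N}L^j.$$
We may take $H=2\sum_{j<N}L^j$. ∎

*Theorem 2.* Lemma 1 applies to $\pi$. Let a target algorithm with iterates $\chi_t$ satisfy (2) with $p\in\mathcal P_k$, and set $v_t=\chi_{t+1}-\pi(F,\chi_t)$. This is a function of $(F,\chi_{t:0})$ and reproduces the target. Since the fixed point is unique,
$$|v_t|\le\delta(\chi_{t+1})+L\delta(\chi_t)\le H\big(p(t+1)+Lp(t)\big)\gamma^tr(\chi_0),$$
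which is (6).

Conversely, insert (6) and $r(\xi_0)\le(1+L)\delta(\xi_0)$ into (5). This gives (2) with degree $k+J+1$.

If $\gamma>\gamma^\star$, apply Theorem 1 at some $\gamma'\in(\gamma^\star,\gamma)$ instead. Hidden modes are eigenvalues of $A$, so none has modulus $\gamma'$. The bound
$$\sum_{j<t}(\gamma')^{t-1-j}q(j)\gamma^j\le\frac{q(t)\gamma^t}{\gamma-\gamma'}$$
then gives degree $k$. ∎

## Appendix C. Proof of Proposition 1

Let $\psi(y)=2y/5$ for $y\ge0$ and $\psi(y)=y/3$ for $y\le0$. Define $F_0$ by $F_0(0)=0$ and
$$F_0'(y)=\beta y-\tfrac14(\beta-\mu)\psi(y).$$
Both slopes of $F_0'$ lie in $(\mu,\beta)$. Put $\tau=\alpha/(1+\alpha)$, and note that $(\beta-\mu)/(4\beta)=\alpha/(1+\alpha)^2$. In the coordinates $(x,\tau x')$, the map (7) is therefore $\tau U$, where
$$U(x,y)=(\psi(x-y),x).$$
Set $\gamma_0=(2/25)^{1/5}$, $\gamma=\tau\gamma_0$ and $V=U/\gamma_0$. After division by $\gamma^t$, the baseline iterates follow $V$. Bounded additive perturbations of $V$ correspond to $\mathbf v\in\ell_{exp}(0,\gamma)$.

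*Unperturbed orbits.* The orbit of $e_0=(-1,-1)$ under $U$ is
$$e_0,\quad e_1=(0,-1),\quad(\tfrac25,0),\quad(\tfrac4{25},\tfrac25),\quad(-\tfrac2{25},\tfrac4{25}),\quad\tfrac2{25}e_0.$$
The first five points are in counterclockwise order. Since $U$ is a positively homogeneous, orientation-preserving homeomorphism, it cyclically permutes the five sectors between their rays. Every orbit thus enters $\{ae_0+be_1:a,b\ge0\}$ within four steps.

The first coordinates of the five successive images of $ae_0+be_1$ under $U$ are $\frac{2b}5$ and $\frac{2a}5+\frac{4b}{25}$, followed by
$$\begin{cases}\frac{4a}{25}-\frac{12b}{125},\quad-\frac{2a}{25}-\frac{32b}{375},\quad-\frac{2a}{25}+\frac{4b}{1125}&\text{if }5a\ge3b,\\[3pt]\frac{2a}{15}-\frac{2b}{25},\quad-\frac{4a}{45}-\frac{2b}{25},\quad-\frac{2a}{27}&\text{if }5a\le3b.\end{cases}$$
In the coordinates $(a,b)$, this reads
$$V^5(a,b)=\big(a-\tfrac25\Delta,\ b+\Delta\big),\qquad\Delta=\min\big\{\tfrac b9,\tfrac{5a}{27}\big\}.\tag{20}$$
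The quantity $5a+2b$ is conserved. Hence $|V^t\zeta|\le c|\zeta|$ for all $t$ and $\zeta$, which proves the first claim.

*A perturbed orbit.* Start from $(a,b)=(X,0)$ with $X\ge1$. This point is fixed by $V^5$, so a bounded perturbation at the fifth step leads to $(X,1)$.

Under (20), $b$ grows by the factor $10/9$ until $3b\ge5a$. After that, $a$ shrinks by the factor $25/27$. Within $O(1+\log X)$ applications we thus have $a\le2/5$, and conservation gives $\frac52X\le b\le\frac52X+1$. A second perturbation, bounded independently of $X$, moves the state to $\frac52Xe_1$. Four more steps lead to
$$\tfrac52\gamma_0Xe_0=(125/16)^{1/5}Xe_0.$$

Repeat this cycle starting from $X=1$. After $j$ cycles, the elapsed time is $O(j^2)$ and the rescaled state is $(125/16)^{j/5}e_0$. No polynomial in time bounds this sequence. ∎

## Appendix D. Proof of Theorem 3

Write $b_t=q(t)\rho^tr(\xi_0)$, and take $H$ from Lemma 1.

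*Part 1.* Let $\xi_t$ be the iterates of a target that satisfies Definition 3, and let $v_t=\xi_{t+1}-\pi(F,\xi_t)$. By Lemma 1,
$$|v_t|+r(\xi_t)\le|\xi_{t+1}-\xi_t|+2r(\xi_t)\le2(1+L)H\hat p(t)\rho^tr(\xi_0).$$
With $q=2(1+L)H\hat p$, this says $|v_t|\le b_t-r(\xi_t)$. Set $N_t=v_t/(b_t-r(\xi_t))$ on the histories generated by the target for which the denominator is positive, and $N_t=0$ otherwise. Then $|N_t|\le1$, and (9) reproduces the target by induction.

*Part 2.* From (9),
$$|\xi_{t+1}-\xi_t|\le r(\xi_t)+|v_t|\le\max\{r(\xi_t),b_t\}.\tag{21}$$
Let $p\in\mathcal P_m$ certify the baseline, and put $\bar p(t)=\max_{0\le i\le t}p(i)(\gamma/\rho)^i$. If $v_j=0$ for all $j<t$, then $\delta(\xi_t)\le\bar p(t)\rho^t\delta(\xi_0)$.

Otherwise, let $j<t$ be the last index with $v_j\ne0$. Then $r(\xi_j)<b_j$, so Lemma 1 and (21) give $\delta(\xi_{j+1})\le(H+1)b_j$. The remaining steps are baseline steps. Hence
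$$\delta(\xi_t)\le p(t-j-1)\gamma^{t-j-1}(H+1)b_j\le\frac{(H+1)(1+L)}{\rho}\,q(t)\bar p(t)\rho^t\delta(\xi_0).$$
The last expression bounds $\delta(\xi_t)$ in both cases. By (21) and Lemma 1, a constant multiple of it also bounds $|\xi_{t+1}-\xi_t|$. Finally, $\bar p(t)\le p(t)$ always, and $\bar p$ is bounded when $\rho>\gamma$. ∎
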